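# Random-Walk Similarities under Random Projections: One Embedding for Every Seed Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections produce node embeddings quickly, but their dot products can be dominated by noise when node degrees differ widely. We show that for the basic random-walk similarities this defect can be removed on every weighted directed graph. We construct embeddings of dimension $(k/\varepsilon)\,\mathrm{polylog}\,n$ with the following property. From the embeddings of a node $v$ and of any $k$ seed nodes, one recovers the distribution of the first seed reached by a walk from $v$, within $\ell_1$ error $\varepsilon$. One seed gives normalized personalized PageRank, two give the escape probabilities of all triples, and $k$ give label propagation. The dimension does not depend on degrees, weights or mixing time, and the embedding size is optimal up to logarithmic factors. Each coordinate is computed in nearly linear time. The proof builds a separator-like hierarchy for an arbitrary Markov chain from a theorem on committee elections.

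## 1 Introduction

*Random projections* (RP) reduce dimension without inspecting the data. By the Johnson–Lindenstrauss (JL) lemma [1], $O(\varepsilon^{-2}\log n)$ dimensions preserve the dot products of $n$ vectors up to an error of $\varepsilon\|x\|\|y\|$.

*On graphs*, the projection can be applied to a function of the transition matrix without forming that function explicitly [2, 3]. Tadić, Becker and Neville [4] showed that the error $\varepsilon\|x\|\|y\|$ is then a real obstacle. Between a high-degree and a low-degree node it can exceed the largest similarity being ranked. They recommend cosine similarity, which is stable but is a different score. This leaves open whether any small embedding can preserve an unnormalized, higher-order similarity at every node.

*The question studied here* concerns the similarities defined by where a random walk goes. It has two steps:

1. Compute a short embedding of every node, once.
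2. Given a node $v$ and a set $K$ of at most $k$ seeds, estimate from their embeddings alone the probability that each seed is the first one a walk from $v$ visits.

These probabilities solve the discrete Dirichlet problem with boundary $K$. They are also the weights used in harmonic label propagation [5].

*Our results* are the following.

1. Every Markov chain has a *hierarchy of $\lceil\log_2 n\rceil$ levels with constant load*. If one walk starts at each node of a level and stops at the next level, each node is visited before stopping by at most 32 of these walks in expectation (Theorem 2.2).
2. Projecting each level separately *solves the problem in dimension $(k/\varepsilon)\,\mathrm{polylog}\,n$*, in nearly linear time per coordinate. In dimension $(k/\varepsilon)^2\,\mathrm{polylog}\,n$, a single matrix of dot products is accurate for all seed sets simultaneously. Both bounds are optimal up to logarithmic factors (Theorems 2.5–2.7).
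3. Rankings by PageRank, or by any polynomial filter with nonincreasing nonnegative coefficients, are *stable at every node*. For the two-hop similarities of [4], the same guarantee requires $\Omega(n)$ bits per node under any method (Section 3).

*Earlier work* on sketching random walks is mostly about symmetric quantities. JL sketches give effective resistances [6] and directed commute times [7] in dimension $O(\varepsilon^{-2}\log n)$. On expanders, size about $1/\varepsilon$ per node suffices for resistances [8, 9]. The idea of hashing an asymmetric factorization with small $\ell_1$ norms appears in [9].

Approximate resistances do not determine hitting distributions. Join $u$ and $w$ by a very heavy edge, and attach $v$ to one of them. The two choices have almost the same resistances but opposite answers for $K=\{u,w\}$. The algorithm of [7] computes escape probabilities with a new linear solve for each pair of seeds, and storing sampled walks costs space that grows with their length. We know of no earlier polylogarithmic bound for $k=1$ on directed graphs, or for $k=2$ on undirected graphs.

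Our proof borrows the stable committee theorem of Jiang, Munagala and Wang [10] and the Count-Min projection [11]. The closest precedent for one level of the hierarchy is the congestion reduction subset of Axiotis, Mądry and Vladu [12], which has polylogarithmic load on undirected graphs. The telescoping over levels is in the spirit of block Cholesky elimination [13].

## 2 Multilevel Random Projections in Graphs

*Table 1: Main notation.*

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,\ m$ | numbers of nodes and edges | $\ell$ | $\lceil\log_2 n\rceil$ |
| $T$ | transition matrix | $S_j,\ \Lambda$ | levels and their load |
| $G$ | Green's function $(I-T)^{-1}$ | $R$ | random projection matrix |
| $K$ | seed set, of size at most $k$ | $X,\ Y$ | embedding matrices |
| $h_v^K$ | hitting distribution on $K$ | $q$ | embedding dimension |

Let $V$ have $n\ge2$ nodes, and let $T$ be a nonnegative matrix on $V$ with row sums at most one. The walk $(W_t)$ moves according to $T$ and is killed with the remaining probability. Unless stated otherwise, $T$ has spectral radius below one, so that $G=\sum_{t\ge0}T^t$ is finite. For example, if $A$ is an adjacency matrix with degree matrix $D$ and $T=\theta D^{-1}A$, then $(1-\theta)G$ is the personalized PageRank matrix.

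Let $\tau_S\in\{0,1,\dots,\infty\}$ be the time of the first visit to $S\subseteq V$. Define the $n\times n$ matrices
$$G^S_{xu}=\mathbb E_x\,\#\{t<\tau_S:W_t=u\},\qquad F^S_{xy}=\mathbb P_x(\tau_S<\infty,\ W_{\tau_S}=y).$$
The quantity to be estimated is the row vector $h^K_v=(F^K_{vu})_{u\in K}$.

**Lemma 2.1.** *For every $S$,*
$$G=G^S+F^SG.\tag{1}$$
*If $c$ is supported on $K$, then $\|Gc\|_\infty=\max_{u\in K}|(Gc)_u|$. Moreover, $G_{KK}$ is invertible and*
$$h_v^K=G_{vK}G_{KK}^{-1}.\tag{2}$$

*Proof.* Splitting the visits at time $\tau_S$ gives (1). The columns of $G^K$ indexed by $K$ vanish, so $Gc=F^KGc$. Since $F^K$ is substochastic with columns supported on $K$, the norm identity follows. If $Gc$ vanishes on $K$, it therefore vanishes everywhere, and $c=0$. Finally, (1) gives $G_{vK}=h^K_vG_{KK}$. ∎

*Remark.* Irreducible chains without killing are covered too. If $H$ bounds their expected hitting times, replace $T$ by $(1-\varepsilon/H)T$. The walk is killed before reaching $K$ with probability at most $\varepsilon$, so $h^K_v$ changes by at most $\varepsilon$ in $\ell_1$. None of our dimension bounds depends on $H$.

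### 2.1 Hierarchies of bounded load

A *hierarchy of load $\Lambda$* is a sequence of sets $S_\ell=V,\ S_{\ell-1},\dots,S_1,\ S_0=\emptyset$ such that
$$\sum_{x\in S_j}\mathbb P_x(\tau_u<\tau_{S_{j-1}})\le\Lambda\qquad\text{for all }u\in V,\ 1\le j\le\ell.\tag{3}$$
The sets need not be nested. Uniformly random sets fail: on a star, a level that omits the center sends almost every walk through it.

**Theorem 2.2.**

*(a) Existence. Every chain, with or without killing, has a hierarchy of load $32$.*

*(b) Fast construction. With probability at least $1-1/n$, a hierarchy of load $64\ell$ can be found using $O(\log^3n)$ linear solves in principal submatrices of $I-T$ or their transposes, and $O((m+n)\log^3n)$ further operations.*

*Proof.* For (a), suppose $|S_j|\le2^j$, as holds for $j=\ell$. Apply Lemma A.1 with $i=j-1$ to the measure $\nu=\sum_{x\in S_j}\mathbb P_x$. It gives a set $S_{j-1}$ of size less than $2^{j-1}$ with load at most $2^{5-j}\cdot2^j=32$. In particular, $S_0=\emptyset$.

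For (b), apply Lemma A.3 to obtain $S_{\ell-1},\dots,S_1$ in turn. The total failure probability is at most $2(\ell-1)n^{-3}\le1/n$. The sizes halve, so $|S_1|\le2$ and $S_0=\emptyset$ satisfies (3). ∎

Given a hierarchy, set $Q_\ell=I$ and $Q_{j-1}=Q_jF^{S_{j-1}}$. Each $Q_j$ is substochastic, and its columns outside $S_j$ vanish. Let $B_j$ be $G^{S_{j-1}}$ with the rows outside $S_j$ set to zero.

**Lemma 2.3.** *We have $G=\sum_{j=1}^\ell Q_jB_j$. For every $K$ with $|K|\le k$, there are vectors $\beta_j\in[0,1]^V$ with $\|\beta_j\|_1\le k\Lambda$ such that*
$$|(B_jc)_x|\le2\beta_j(x)\,\|Gc\|_\infty\tag{4}$$
*for all $x$ and all $c$ supported on $K$.*

*Proof.* By (1), $Q_jG-Q_{j-1}G=Q_jG^{S_{j-1}}=Q_jB_j$. Summing over $j$ gives the identity, because $Q_0=0$.

Write $S=S_{j-1}$. Put $\beta_j(x)=\mathbb P_x(\tau_K<\tau_S)$ for $x\in S_j$, and $\beta_j(x)=0$ otherwise. A union bound over $K$ and (3) give $\|\beta_j\|_1\le k\Lambda$. Since $c$ vanishes outside $K$, the strong Markov property gives
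$$(G^Sc)_x=\mathbb E_x\big[(G^Sc)_{W_{\tau_K}};\ \tau_K<\tau_S\big].$$
By (1), $\|G^Sc\|_\infty\le2\|Gc\|_\infty$, and (4) follows. ∎

The bound (4) involves $Gc$ and not $c$. It therefore survives any cancellation between the columns of $G$, which will let us invert $G_{KK}$ without paying for its condition number.

### 2.2 Multilevel RP Dot Product

Fix positive integers $N$ and $r$. For $j\le\ell$ and $t\le r$, let $R_{jt}\in\{0,1\}^{N\times n}$ have a single one in each column, with all positions uniform and independent. Define $X$ and $Y$ by concatenating blocks:
$$X=r^{-1/2}\big[Q_jR_{jt}^\top\big]_{j,t},\qquad Y=r^{-1/2}\big[B_j^\top R_{jt}^\top\big]_{j,t}.$$
Both have $q=\ell Nr$ columns. The embedding of $v$ is the pair of rows $(X_{v*},Y_{v*})$. Following (2), our estimates are
$$\widetilde G=XY^\top,\qquad \widetilde h^K_v=\widetilde G_{vK}\widetilde G_{KK}^{-1}.$$
The second uses only the embeddings of $v$ and of the seeds.

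**Proposition 2.4.** *Let $\mu=2k\Lambda\ell/N$. For each $v$ and each $K$ with $|K|\le k$, there is a random variable $\eta_{vK}\ge0$ such that*
$$|((\widetilde G-G)c)_v|\le\eta_{vK}\|Gc\|_\infty\quad\text{for all }c\text{ supported on }K.\tag{5}$$
*It satisfies $\mathbb E\,\eta_{vK}\le\mu$ and $\mathbb P(\eta_{vK}>2\mu+2z/r)\le e^{-z}$ for all $z>0$.*

*Proof.* By Lemma 2.3,
$$\widetilde G-G=\frac1r\sum_{j,t}Q_j\,(R_{jt}^\top R_{jt}-I)\,B_j.$$
The matrix $R_{jt}^\top R_{jt}-I$ has zero diagonal, and its $(x,y)$ entry indicates that columns $x$ and $y$ of $R_{jt}$ coincide. Put
$$Z^{jt}_x=\sum_{y\ne x}(R_{jt}^\top R_{jt})_{xy}\,\beta_j(y),\qquad \xi_{jt}=\sum_x(Q_j)_{vx}Z_x^{jt},\qquad \eta_{vK}=\frac2r\sum_{j,t}\xi_{jt}.$$
Then (4) gives (5). Also $\mathbb EZ^{jt}_x\le k\Lambda/N$, which gives the bound on the mean.

Given column $x$, the indicators in $Z_x^{jt}$ are independent with mean $1/N$. Since $e^b\le1+2b$ on $[0,1]$, we get $\mathbb E\exp(Z^{jt}_x)\le\exp(2k\Lambda/N)$. The variable $\xi_{jt}$ is a convex combination of the $Z^{jt}_x$ and zero, so it obeys the same bound by Jensen's inequality. The $\xi_{jt}$ are independent, hence $\mathbb E\exp(r\eta_{vK}/2)\le e^{r\mu}$. Markov's inequality finishes the proof. ∎

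Here is our main result. By Theorem 2.2(a), it always applies with $\Lambda=32$.

**Theorem 2.5.** *Let $1\le k\le n$ and $0<\varepsilon\le1/2$, and fix a hierarchy of load $\Lambda$.*

*(a) Per-query result. Take $N=\lceil64k\Lambda\ell/\varepsilon\rceil$ and $r=\lceil5\ln(8k)\rceil$, so that*
$$q=O\big(\Lambda\,\varepsilon^{-1}k\log(2k)\log^2n\big).$$
*For every $v$ and every $K$ with $|K|\le k$, with probability at least $3/4$, the matrix $\widetilde G_{KK}$ is invertible and $\|\widetilde h_v^K-h_v^K\|_1\le\varepsilon$.*

*(b) Uniform result. Take $N=\lceil8k\Lambda\ell/\varepsilon\rceil$ and $r=\lceil4(k+2)\varepsilon^{-1}\ln n\rceil$, so that*
$$q=O\big(\Lambda\,\varepsilon^{-2}k^2\log^3n\big).$$
*With probability at least $1-1/n$,*
$$\|(\widetilde G-G)c\|_\infty\le\varepsilon\|Gc\|_\infty\quad\text{for every }c\text{ with at most }k\text{ nonzero entries}.\tag{6}$$
*On this event, $\|\widetilde h_v^K-h_v^K\|_1\le4\varepsilon$ for all $v$ and all $K$ with $|K|\le k$.*

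*Proof.* Fix $v$ and $K$. Write $h=h_v^K$ and $E=(\widetilde G-G)_{*K}\,G_{KK}^{-1}$. For $y\in\mathbb R^K$, the vector $c=G_{KK}^{-1}y$, extended by zeros, satisfies $\|Gc\|_\infty=\|y\|_\infty$ by Lemma 2.1. So (5) gives $\|E_{w*}\|_1\le\eta_{wK}$ for every node $w$. By definition,
$$\widetilde G_{KK}=(I+E_{K*})G_{KK},\qquad \widetilde G_{vK}=(h+E_{v*})G_{KK}.$$
Suppose $\eta_{uK}\le1/2$ for all $u\in K$. Then $I+E_{K*}$ is invertible, and the rows of its inverse have $\ell_1$ norm at most 2. Since $\widetilde h^K_v-h=(E_{v*}-hE_{K*})(I+E_{K*})^{-1}$, we obtain
$$\|\widetilde h^K_v-h\|_1\le2\Big(\eta_{vK}+\sum_{u\in K}h_u\,\eta_{uK}\Big).\tag{7}$$

In (a), $\mu\le\varepsilon/32$. The tail bound with $z=\ln(8k)$ shows that $\eta_{uK}\le1/32+2/5<1/2$ for all $u\in K$, except with probability $1/8$. The right side of (7) has mean at most $4\mu\le\varepsilon/8$, so it exceeds $\varepsilon$ with probability at most $1/8$.

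In (b), $\mu\le\varepsilon/4$. Take $z=(k+2)\ln n$. There are at most $n^{k+1}$ pairs $(v,K)$ with $1\le|K|\le k$, so all $\eta_{vK}$ are at most $\varepsilon$ with probability at least $1-1/n$. Now use (5) and (7). ∎

*Remark.* The failure probability in (a) drops to $\delta$ with $O(\log(1/\delta))$ independent copies. Return any answer that lies within $2\varepsilon$ of more than half of the answers. When a majority is accurate, such an answer exists and has error at most $3\varepsilon$.

### 2.3 Running time and optimality

Let $\Phi$ be a given upper bound on the expected lifetime $\max_v\sum_uG_{vu}$. For PageRank, $\Phi=1/(1-\theta)$. We write $\widetilde O$ to hide powers of $\log(n\Phi/\varepsilon)$.

We use one external result, which is [14, Theorem 2] run with the solver of [15]. Let $T'$ be nonnegative, with at most $m$ nonzero entries and spectral radius below one, and let $\kappa$ bound the row and column sums of $(I-T')^{-1}$. Then a system in $I-T'$ can be solved to relative residual $\zeta$, with high probability, in time $(m+n)\,\mathrm{polylog}(n\kappa/\zeta)$.

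**Theorem 2.6.** *With $\Lambda=64\ell$, either embedding in Theorem 2.5 can be computed with high probability in time $\widetilde O((m+n)q)$. Each coordinate takes $O(\log(n\Phi/\varepsilon))$ bits, and the guarantees hold with $2\varepsilon$ in place of $\varepsilon$.*

*Proof.* Applying $G^S$ or its transpose is one solve in the submatrix of $I-T$ indexed by $V\setminus S$. Since $0\le G^S\le G$, we may take $\kappa=n\Phi$. Also $F^Sz=z_S+G^STz_S$, where $z_S$ is $z$ set to zero outside $S$. So a column of $X$ takes at most $\ell$ solves, and a column of $Y$ takes one. Theorem 2.2(b) supplies the hierarchy.

It remains to control precision. A vector $c$ with at most $k$ nonzero entries has $\|c\|_1\le2k\|Gc\|_\infty$, because $c=(I-T)Gc$. An entrywise error of $\varepsilon/(100k)$ in $\widetilde G$ thus increases each $\eta_{vK}$ by at most $\varepsilon/50$. Entries of $X$ are at most 1, and entries of $Y$ are at most $n\Phi$. Hence absolute accuracy $\varepsilon/(300kqn\Phi)$ in each coordinate suffices. ∎

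Neither part of Theorem 2.5 can be improved by more than logarithmic factors.

**Theorem 2.7.** *Let $k\le n/2$ and $\varepsilon\le1/16$.*

*(a) Any representation. A data structure with the accuracy guarantee of Theorem 2.5(a) needs $\Omega(n\min\{n,k/\varepsilon\})$ bits, even when $\Phi\le2$.*

*(b) Dot products. For $T=0$, every matrix $\widetilde G$ satisfying (6) has rank $\Omega(\min\{n,k^2/\varepsilon^2\})$.*

The proof is in §B.II.

## 3 Application to Ranking

For a query $u$, define the relevance of $v$ by
$$\mathrm{rel}_{uv}=G_{vu}/G_{uu}=\mathbb P_v(\tau_u<\infty).$$
Its largest value is $\mathrm{rel}_{uu}=1$. This ranks nodes by their contribution to the PageRank of $u$. On an undirected graph, it is the ranking by degree-normalized PageRank from $u$.

### 3.1 Instability of one-level projections and of two-hop scores

A direct projection of this score has the defect found in [4]. On an undirected graph with $T=\theta D^{-1}A$, the matrix $M=GD^{-1}=(D-\theta A)^{-1}$ is a Gram matrix, and $\mathrm{rel}_{uv}=M_{vu}/M_{uu}$. A Gaussian projection of its Gram vectors estimates $M_{vu}$ with variance at least $M_{uu}M_{vv}/q$ [4]. Even with $M_{uu}$ known exactly, the estimated relevance has standard deviation at least
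$$\sqrt{\frac{(1-\theta)\,d_u}{q\,d_v}},$$
since $1\le G_{xx}\le1/(1-\theta)$. We remove this degree ratio in §3.2. For the two-hop scores of [4], no small embedding can do so.

**Proposition 3.1.** *Let $P=A$ or $P=D^{-1}A$ for a simple undirected graph. A data structure that estimates every $(PP^\top)_{uv}$ with error below $\frac14\max_w(PP^\top)_{uw}$ needs $\Omega(n^2)$ bits.*

*Proof.* Given $\xi\in\{0,1\}^{p\times p}$, take nodes $u_1,\dots,u_p$, $v_1,\dots,v_p$ and $w_0,\dots,w_p$. Include all edges $u_iw_0$ and $v_jw_j$, and include $u_iw_j$ when $\xi_{ij}=1$.

For $P=A$, row $v_j$ of $PP^\top$ has maximum 1 and has entry $\xi_{ij}$ at $u_i$. For $P=D^{-1}A$, row $u_i$ has maximum $1/d_{u_i}$ and has entry $\xi_{ij}/d_{u_i}$ at $v_j$. Both maxima are attained on the diagonal. Comparing each estimate with half the estimated diagonal entry recovers all $p^2$ bits. ∎

### 3.2 Stability for PageRank and polynomial filters

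As in [4], $\mathrm{DCG}@J$ sums the true relevances of the first $J$ nodes of a ranking with weights $1/\log_2(i+1)$. Dividing by its optimal value gives $\mathrm{NDCG}@J$. The query counts as a candidate.

**Corollary 3.2.** *There is an embedding of dimension $O(\Lambda\varepsilon^{-1}\log^3n)$ whose scores $\widehat G$ satisfy, with probability at least $1-1/n$,*
$$G_{vu}\le\widehat G_{vu}\le G_{vu}+\varepsilon G_{uu}\qquad\text{for all }u,v.$$
*On this event, for every query, no two nodes whose relevances differ by more than $\varepsilon$ are flipped, and $\mathrm{NDCG}@J\ge1-\varepsilon J$.*

*Proof.* Take $k=r=1$ and $N=\lceil4\Lambda\ell/\varepsilon\rceil$. All $Q_j$ and $B_j$ are nonnegative, so $\widetilde G\ge G$ entrywise. Proposition 2.4 with $c=e_u$ bounds the mean excess by $\varepsilon G_{uu}/2$. Let $\widehat G$ be the entrywise minimum of $3\ell$ independent copies. Each pair then fails with probability at most $2^{-3\ell}\le n^{-3}$.

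The statement about flips is immediate. The $i$-th largest estimate is at least the $i$-th largest true score, so the node placed at rank $i$ loses at most $\varepsilon$ in relevance. The optimal DCG is at least 1, which gives the last claim. ∎

The same hierarchy handles walks of bounded length, such as the window $I+T+\dots+T^L$.

**Theorem 3.3.** *Let $T$ be any stochastic or substochastic matrix, and let $P=\sum_{i=0}^L\alpha_iT^i$ with $\alpha_0\ge\dots\ge\alpha_L\ge0$. There is an embedding of dimension $O(\varepsilon^{-1}\log^3n\,\log^2(L+2))$ whose scores satisfy $P_{vu}\le\widehat P_{vu}\le P_{vu}+\varepsilon P_{uu}$ for all $u,v$.*

*Proof.* Lemma B.1 gives nonnegative vectors with $P_{vu}=\langle a_v,b_u\rangle$ and $\|a_v\|_1\|b_u\|_1\le CP_{uu}$, where $C=O(\log^2n\,\log^2(L+2))$. Project both with one random matrix $R$ as in §2.2, having $\lceil2C/\varepsilon\rceil$ rows. Then $\langle Ra_v,Rb_u\rangle-P_{vu}$ is nonnegative with mean at most $\varepsilon P_{uu}/2$. Take the minimum of $3\ell$ copies as before. ∎

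### 3.3 Stability for competing seeds

Suppose the seeds carry labels $y\in[-1,1]^K$, for instance items that a user liked or disliked. Label propagation ranks $v$ by $h_v^Ky$. Theorem 2.5(a) approximates this score within $\varepsilon$ for all labelings at once. With two seeds, we also obtain electrical potentials.

**Corollary 3.4.** *Take a connected weighted undirected graph with a root $o$, and let $\Phi$ bound the expected hitting times of $o$. Let $f_{uw}$ be the potential of the unit current from $u$ to $w$, with $f_{uw}(o)=0$, and let $\mathrm{Res}_{uw}$ be the effective resistance. After $\widetilde O(m/\varepsilon)$ preprocessing, with high probability, every value $f_{uw}(v)$ can be found within $\varepsilon\,\mathrm{Res}_{uw}$ in time $\widetilde O(1/\varepsilon)$.*

*Proof.* Kill the walk at $o$. Then $f_{uw}=Gc$ for $c=e_u/d_u-e_w/d_w$, with any term at $o$ omitted. All potentials, including the value zero at $o$, lie between $f_{uw}(w)$ and $f_{uw}(u)$. Hence $\|Gc\|_\infty\le\mathrm{Res}_{uw}$. Apply Proposition 2.4 with $k=2$, $r=1$ and $N=\lceil16\Lambda\ell/\varepsilon\rceil$. Each estimate is accurate with probability at least $3/4$, so medians of $O(\log n)$ copies handle all triples. The running time follows as in Theorem 2.6. ∎

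Taking $v\in\{u,w\}$ gives resistance estimates on general graphs with the preprocessing time that [9] obtained for expanders. The corollary is stronger, because its error stays the same however far $v$ is from $u$ and $w$.

## 4 Conclusion

For PageRank, escape probabilities and label propagation, the degree pathology of RP Dot Product is avoidable. One should split the walk along a hierarchy of bounded load, project each level separately, and keep distinct source and target vectors. The resulting size is optimal up to logarithmic factors. The error is additive on the scale of the top score, so much smaller scores are not resolved, and Theorem 2.7 shows that resolving them requires more space. For two-hop scores, Proposition 3.1 rules out a comparable repair, which supports the use of cosine similarity proposed in [4].

## References

[1] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

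[2] Z. Zhang, P. Cui, H. Li, X. Wang, W. Zhu. Billion-scale network embedding with iterative random projection. ICDM 2018.

[3] H. Chen, S. F. Sultan, Y. Tian, M. Chen, S. Skiena. Fast and accurate network embeddings via very sparse random projection. CIKM 2019.

[4] T. Tadić, C. Becker, J. Neville. Node similarities under random projections: limits and pathological cases. arXiv:2404.10148.

[5] X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML 2003.

[6] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC 2008.

[7] M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS 2016.

[8] L. Li, S. Sachdeva. A new approach to estimating effective resistances and counting spanning trees in expander graphs. SODA 2023.

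[9] R. Dwaraknath, I. Karmarkar, A. Sidford. Towards optimal effective resistance estimation. arXiv:2306.14820.

[10] Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.

[11] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 2005.

[12] K. Axiotis, A. Mądry, A. Vladu. Faster sparse minimum cost flow by electrical flow localization. FOCS 2021.

[13] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.

[14] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA 2019; arXiv:1810.02348.

[15] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.

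[16] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. EC 2019.

---

# Appendix

The remaining proofs are arranged as follows:

- Part A constructs one level of the hierarchy, first with constant load and then quickly.
- Part B proves the factorization of polynomial filters and the lower bounds.

## A Construction of the Hierarchy

Both constructions use one observation. Fix a trajectory, and draw nodes $u,u_1,\dots,u_s$ independently from the same distribution. At most one of these draws is visited strictly before all the others. By symmetry,
$$\mathbb P\big(\tau_u<\tau_{\{u_1,\dots,u_s\}}\big)\le\frac1{s+1}.\tag{8}$$

### A.I Stable committees

Regard each trajectory as a voter who ranks the nodes by their first visit times. The next lemma is then the committee theorem of [10], whose minimax step comes from [16]. We reproduce their argument in our notation.

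**Lemma A.1.** *Let $\nu$ be a finite measure on trajectories, with total mass $|\nu|$. For every integer $i\ge0$, there is a set $S$ with $|S|<2^i$ such that $\nu(\tau_u<\tau_S)\le2^{4-i}|\nu|$ for all $u$.*

*Proof.* For $i=0$, take $S=\emptyset$. Let $i\ge1$ and $s=2^{i-1}$. By (8), for every distribution of $u$ there is a random set of size at most $s$ for which $\nu(\tau_u<\tau_S)$ has mean at most $|\nu|/s$. The minimax theorem therefore gives a single random set $\mathbf S$, of size at most $s$, with
$$\mathbb E\,\nu(\tau_u<\tau_{\mathbf S})\le|\nu|/s\qquad\text{for all }u.\tag{9}$$

Call a set $S'$ *late* for a trajectory $\omega$ if $\mathbb P\big(\tau_{\mathbf S}(\omega)\ge\tau_{S'}(\omega)\big)<1/4$. For fixed $\omega$, an independent copy of $\mathbf S$ is late with probability at most $1/4$. Hence some $S'$ of size at most $s$ is late only for a set of trajectories of mass at most $|\nu|/4$.

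If $S'$ is not late for $\omega$ and $\tau_u(\omega)<\tau_{S'}(\omega)$, then $\mathbb P(\tau_u(\omega)<\tau_{\mathbf S}(\omega))\ge1/4$. By (9), these trajectories have mass at most $4|\nu|/s=2^{3-i}|\nu|$.

Apply the induction hypothesis to $\nu$ restricted to the trajectories for which $S'$ is late. It gives $S''$ with $|S''|<2^{i-1}$, such that those trajectories with $\tau_u<\tau_{S''}$ have mass at most $2^{5-i}|\nu|/4=2^{3-i}|\nu|$. The set $S=S'\cup S''$ proves the claim. ∎

### A.II A construction from linear solves

We first estimate the diagonal of a Green's function, using the device of [6, 7].

**Lemma A.2.** *For any $S$, all $G^S_{uu}$ with $u\notin S$ can be estimated within a factor 2, with probability at least $1-n^{-6}$, using $O(\log n)$ solves and $O((m+n)\log n)$ further operations.*

*Proof.* Restrict $T$ to $V\setminus S$ and drop the superscript. Put $\pi^\top=\mathbf 1^\top G$ and $\kappa_v=1-\sum_wT_{vw}$. Since $\pi^\top T=\pi^\top-\mathbf 1^\top$, expanding the squares shows that every $f$ satisfies
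$$\sum_v\pi_vf_v\big((I-T)f\big)_v=\frac12\sum_{v,w}\pi_vT_{vw}(f_v-f_w)^2+\frac12\sum_v(1+\pi_v\kappa_v)f_v^2.$$
The right side is $\|Cf\|^2$ for an explicit matrix $C$ with $O(m+n)$ nonzero entries. Taking $f=Ge_u$ gives $\pi_uG_{uu}=\|CGe_u\|^2$.

By the JL lemma, a Gaussian projection $R$ with $O(\log n)$ rows preserves all these squared norms within a factor $3/2$, with the stated probability. Computing $\pi$ takes one transposed solve, and so does each row of $RCG$. Since $1\le G_{uu}\le\pi_u\le n\Phi$, solves of accuracy inverse polynomial in $n\Phi$ keep the total error within a factor 2. ∎

**Lemma A.3.** *Given $S_j$, one can find $S$ with $|S|\le|S_j|/2$ and*
$$\lambda_u(S):=\sum_{x\in S_j}\mathbb P_x(\tau_u<\tau_S)\le64\ell\qquad\text{for all }u,$$
*with probability at least $1-2n^{-3}$. This takes $O(\log^2n)$ solves and $O((m+n)\log^2n)$ further operations.*

*Proof.* We have $\lambda_u(S)=0$ for $u\in S$, and $\lambda_u(S)=\sum_{x\in S_j}G^S_{xu}/G^S_{uu}$ otherwise. One transposed solve gives all the numerators, so Lemma A.2 estimates all loads within a factor 2. Inverse-polynomial errors in the numerators are absorbed, at the thresholds used below, by the slack between $3/2$ and $2$ in that lemma.

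Put $\rho=4\ell$ and $s=\lfloor|S_j|/(2\rho)\rfloor$. Start with $S=\emptyset$ and $U=V$. Repeat the following $\rho$ times, stopping if $U$ becomes empty:

1. Add $s$ independent uniform elements of $U$ to $S$.
2. Estimate all loads, and delete from $U$ every node whose estimate is at most $8\rho$.

The final set has size at most $\rho s\le|S_j|/2$. All estimates are accurate except with probability $\rho n^{-6}\le n^{-3}$. When they are, a deleted node has load at most $16\rho=64\ell$, and loads only decrease as $S$ grows. A retained node has load above $4\rho$.

By (8), the average load over $U$ after step 1 has conditional expectation at most $|S_j|/(s+1)\le2\rho$. So, in expectation, at most half the nodes of $U$ have load above $4\rho$. The expectation of $|U|\cdot\mathbf 1\{\text{all estimates so far are accurate}\}$ therefore halves in each round. After $\rho$ rounds it is at most $n2^{-\rho}\le n^{-3}$, which proves the lemma. ∎

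## B Polynomial Filters and Lower Bounds

### B.I Factorization of polynomial filters

**Lemma B.1.** *Let $P$ be as in Theorem 3.3, and put $L'=1+\lfloor\log_2(L+1)\rfloor$. There are nonnegative vectors $a_v,b_u$ with*
$$P_{vu}=\langle a_v,b_u\rangle,\qquad\|a_v\|_1\le\ell L',\qquad\|b_u\|_1\le32\,\ell L'P_{uu}.$$

*Proof.* Take a hierarchy of load 32, and set $\alpha_i=0$ for $i>L$. Let $\sigma_\ell=0$, and let $\sigma_{j-1}$ be the first time at or after $\sigma_j$ when the walk is in $S_{j-1}$. Thus $\sigma_0=\infty$. Splitting time into the intervals $[\sigma_j,\sigma_{j-1})$ gives
$$P_{vu}=\sum_{j=1}^\ell\sum_{x\in S_j}\sum_{s=0}^L\mathbb P_v(\sigma_j=s,\ W_s=x)\,\psi^u_{jx}(s),$$
where
$$\psi^u_{jx}(s)=\mathbb E_x\sum_{i<\tau_{S_{j-1}}}\alpha_{s+i}\mathbf 1\{W_i=u\}.$$
Since the coefficients are nonincreasing, so is $\psi^u_{jx}$. For the same reason, the strong Markov property at $\tau_u$ gives
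$$\psi^u_{jx}(0)\le\mathbb P_x(\tau_u<\tau_{S_{j-1}})\,P_{uu}.\tag{10}$$

Consider the dyadic integer intervals $I$ contained in $[0,L]$. Each point lies in at most $L'$ of them, and each initial segment is a disjoint union of at most $L'$ of them. A nonnegative nonincreasing function $\psi$ is a nonnegative combination of indicators of initial segments, with total weight $\psi(0)$. Hence there are numbers $b_u(j,x,I)\ge0$ with
$$\psi^u_{jx}(s)=\sum_{I\ni s}b_u(j,x,I),\qquad\sum_Ib_u(j,x,I)\le L'\,\psi^u_{jx}(0).$$
Set $a_v(j,x,I)=\mathbb P_v(\sigma_j\in I,\ W_{\sigma_j}=x)$. Then $P_{vu}=\langle a_v,b_u\rangle$ and $\|a_v\|_1\le\ell L'$. The bound on $\|b_u\|_1$ follows from (10) and (3). ∎

### B.II Proof of Theorem 2.7

(a) Let $M=k\min\{\lfloor1/(16\varepsilon)\rfloor,\lfloor n/(2k)\rfloor\}$, so that $M=\Omega(\min\{n,k/\varepsilon\})$ and $M\le n/2$. Take $M$ sinks, divided into blocks of size $k$, and $n-M$ sources. For each source $v$ and sink $u$, choose an independent uniform bit $\xi_{vu}$ and put $T_{vu}=\xi_{vu}/M$. All other entries of $T$ are zero, so $\Phi\le2$.

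For a source $v$ and a block $K$, we have $h_v^K=(\xi_{vu}/M)_{u\in K}$. Round $M$ times the returned vector to bits. Each wrong bit accounts for at least $1/(2M)$ of the $\ell_1$ error, so a successful query gets at most $2M\varepsilon\le k/8$ bits wrong. Over all sources and blocks, the expected fraction of wrong bits is at most $1/4+1/8=3/8$. By Fano's inequality and the concavity of the binary entropy $H_2$, the data structure holds at least $(1-H_2(3/8))(n-M)M$ bits.

(b) Here $G=I$. Choosing $c$ with entries in $\{0,\pm1\}$ in (6) shows that, in each row of $\widetilde G-I$, the $k$ largest absolute values sum to at most $\varepsilon$. Every other entry is then at most $\varepsilon/k$ in absolute value. So each row of $\widetilde G$ has Euclidean norm at most $1+\varepsilon+\varepsilon\sqrt n/k$, while $\operatorname{tr}\widetilde G\ge(1-\varepsilon)n$. The Cauchy–Schwarz inequality applied to the singular values gives
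$$\operatorname{rank}\widetilde G\ge\frac{(\operatorname{tr}\widetilde G)^2}{\|\widetilde G\|_F^2}\ge\frac{(1-\varepsilon)^2\,n}{(1+\varepsilon+\varepsilon\sqrt n/k)^2}=\Omega\big(\min\{n,\ k^2/\varepsilon^2\}\big).\qquad∎$$
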